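# Exploring Many Persistent Gaussian ARMA Arms: A Spectral Formula for the Leading-Order Reward and a Convex Index

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study the restless bandit in which $k$ of $d$ independent, identically distributed stationary Gaussian arms are played per slot, and the state of an arm is seen and collected only when it is played. Let $f$ be the spectral density of a unit-variance arm and put $L=\log\min\{d/k,\sup f\}$. We determine the optimal average reward per play up to $o(\sqrt L)$ as $L\to\infty$, uniformly over spectra with a bounded number of peaks. These include all ARMA models of bounded order. The answer is the ground-state formula of the continuous random energy model, evaluated at a profile read off from $f$. As an upper bound it holds for every spectral density. Under the peak condition it is approached by an explicit index, run on a subset of the arms: the conditional mean plus a *convex* function of the conditional variance. In the same class, the full-information reward is attainable to leading order exactly when the spectrum is at least as concentrated as $1/f$ noise. The shape of the bonus matters. For a sum of two AR(1) processes, linear and square-root bonuses, however tuned, can lose a fraction of the optimal reward arbitrarily close to one half.

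**Keywords**

Restless bandits, partially observable, index policies, spectral density, random energy model

## 1. INTRODUCTION

A scheduler that learns about a channel only by using it pays for information with the same slots that earn its reward. When channels are many and slots are few, how much can it earn, and how should it price uncertainty against expected reward?

Kuhn, Mandjes and Nazarathy [6] studied this *reward observing* bandit for Gaussian AR(1) arms, a model also considered in [2]. They proposed the index $\mu+\theta\nu$, where $\mu$ and $\nu$ are the conditional mean and variance of an arm, and tuned $\theta$ through a conjectured many-arm limit. They named autoregressions of higher order as an extension. Higher order changes the problem, because an arm can then move on several time scales, as a channel with both shadowing and fast fading does. The pair $(\mu,\nu)$ no longer determines the belief state, and it is not clear that any index of these two numbers can do well.

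Asymptotic optimality of the Whittle index [15] is known for finite-state arms under a stability hypothesis [14], but that theory gives no explicit value here. Regret bounds are available for Brownian arms [12], autoregressive arms [4], stationary Gaussian arms with slowly decaying covariance [5], and Gaussian fields with AR(1) drift [7]. They are informative mainly when the arms move slowly enough for all of them to be followed. For block fading, the tradeoff between training and the number of useful users is analyzed in [11]. To our knowledge, the optimal reward has not been identified when the arms have several time scales and only some arms can be followed on each.

We identify it to leading order when both $d/k$ and the height of the spectrum are large. Our contributions are the following.

* For spectra with a bounded number of peaks, the optimal reward is given to this accuracy by an explicit functional $\Gamma$ of the spectrum. An index with a convex variance bonus, run on a subset of the arms, approaches it (Theorem 3.1). The rest of the belief state is needed only to update $\mu$ and $\nu$.
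* In this class we characterize when partial observation costs nothing to leading order. The boundary case is $1/f$ noise. Whenever there is no cost, the linear index of [6] on a subset of the arms suffices (Theorem 3.2 and Corollary 3.3).
* For a family of arms with two time scales, every multiple of a fixed continuous, concave, strictly increasing bonus loses a constant fraction of the reward (Theorem 3.4). This covers the myopic, linear and upper confidence indices.

The variational problem defining $\Gamma$ is not new. It gives the ground state of the continuous random energy model of Bovier and Kurkova [3]; see also [1, Section 1.1]. Its role in bandit problems appears to be new. Bonuses proportional to the variance also arise in [9]. Our proofs borrow the determinant argument of Gaussian process optimization [13] and a simple form of the large sieve [8].

Section 2 sets up the model and Section 3 states the main results. Section 4 gives the estimates behind them, and Section 5 concludes. All proofs are in the appendix.

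## 2. MODEL AND FRAMEWORK

Let $X_1,\dots,X_d$ be independent copies of a centered stationary Gaussian sequence with variance one and known spectral density $f$. Integrals over the frequency circle are taken with respect to $d\omega/2\pi$, and $|E|$ denotes the corresponding measure. Thus $\int f=1$. We write $\sup f$ for the essential supremum.

At each time $t=0,1,\dots$ a policy $\pi$ plays exactly $k$ arms, observes their states and collects them. Its choice is measurable with respect to $\mathcal F_t$, which is generated by the earlier observations and an independent random seed. Put
$$\mu_i(t)=\mathbb E[X_i(t)\mid\mathcal F_t],\qquad \nu_i(t)=\operatorname{Var}(X_i(t)\mid\mathcal F_t).$$
For a horizon $n$, let $(\mu,\nu)$ be this pair at a play drawn uniformly from the first $kn$ plays. The expected reward per play is $G_n^\pi=\mathbb E\mu$, and the optimal average reward is
$$G^*=\sup_\pi\liminf_{n\to\infty}G_n^\pi .$$

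**DEFINITION 2.1.** *The density $f$ has at most $p$ peaks if every set $\{f>y\}$, $y>0$, is a union of at most $p$ arcs.*

An ARMA$(p,p)$ density is a ratio of trigonometric polynomials of degree at most $p$, so it has at most $p$ peaks. A sum of any number of independent AR(1) processes with positive coefficients has one peak.

Our large parameter is
$$L=\log\min\{d/k,\ \sup f\}.$$
Let $A(y)=\int\min(f,y)$. This function increases continuously and strictly from $0$ to $1$ on $[0,\sup f]$. Let $y(\cdot)$ be its inverse, and define the *profile*
$$s(u)=\min\{L,\ \log^+y(u)\},\qquad 0\le u\le1 .$$
It is continuous and non-decreasing, with $s(0)=0$ and $s(1)=L$. Finally, set
$$\Gamma(u)=\sup\Big\{\int_u^1\eta\ :\ \tfrac12\int_u^b\eta^2\le s(b)-s(u)\ \text{ for all }b\in[u,1]\Big\},\qquad \Gamma=\Gamma(0).\tag{1}$$

Informally, we cut the region under $f$ into horizontal layers, ordered from fast to slow. The layer at variance quantile $u$ has time scale $e^{s(u)}$, so it can be followed on about $ke^{s(u)}$ arms. Finding an arm whose layers are raised by $\eta(u)\,du$ costs $\frac12\int\eta^2$ in log-probability. Problem (1) balances these two quantities on every time scale.

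Let $S$ be the greatest convex minorant of $s$, and put
$$q(\nu)=\int_0^\nu\sqrt{2S'(u)}\,du.\tag{2}$$
The function $q$ is convex, and $|q(a)-q(b)|\le\sqrt{2L|a-b|}$.

**LEMMA 2.2.** *(a) We have $\Gamma=q(1)$ and $\Gamma(u)\le q(1)-q(u)$.*

*(b) Let $r,\Delta\ge0$ and $\eta\in L^2[u,1]$. If $\frac12\int_u^{b-\Delta}\eta^2\le s(b)-s(u)+r$ for all $b\in[u+\Delta,1]$, then*
$$\int_u^1\eta\le\Gamma(u)+\sqrt{2r}+\sqrt\Delta\,\|\eta\|_2 .$$

## 3. INDEX POLICIES

The *index policy with bonus $Q$ on $m$ arms* ignores all but the first $m$ arms. Among these it plays the $k$ with the largest values of $\mu_i(t)+Q(\nu_i(t))$, with any rule for ties. For ARMA arms, both arguments are computed by a Kalman filter.

### 3.1 Convex Index

The bonus we use is a small modification of $q$. Given $\delta\in(0,1/3)$, let
$$m=\big\lceil k\exp\big((s(1-\delta)-\delta L)^+\big)\big\rceil .$$
A tilde marks the quantities of Section 2 computed with $m$ in place of $d$. Choose $\nu_0$ with $\tilde S(\nu_0)=3\delta\tilde L$. Let $\pi^\delta$ be the index policy on $m$ arms with the convex bonus
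$$Q(\nu)=(1+\delta)\big(\tilde q(\nu)-\tilde q(\nu_0)\big)^+ .\tag{3}$$

**THEOREM 3.1.** *(a) As $L\to\infty$, we have $G_n^\pi\le\Gamma+o(\sqrt L)$, uniformly over $f$, $d$, $k$, $n$ and $\pi$.*

*(b) If $f$ has at most $p$ peaks, $L\ge L_0(p,\delta)$ and $n\ge e^L$, then $G_n^{\pi^\delta}\ge\Gamma-6\sqrt{\delta L}$.*

*Consequently, as $L\to\infty$, uniformly over $d$, $k$ and densities with at most $p$ peaks,*
$$G^*=\int_0^1\sqrt{2S'(u)}\,du+o(\sqrt L).$$

The first term dominates whenever a fixed share of the variance lies on time scales that are positive powers of $e^L$. Since $k$ is unrestricted, the theorem covers a single play as well as the limit $d\to\infty$, $k/d\to\rho$ of [6], followed by $L\to\infty$.

### 3.2 Parametric Index

We always have $\Gamma\le\sqrt{2L}$, with equality exactly when $q$ is linear. Near equality, the index of [6] is enough.

**THEOREM 3.2.** *Consider a sequence of problems with at most $p$ peaks and $L\to\infty$. Then $\Gamma\sim\sqrt{2L}$ if and only if*
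$$\limsup A(e^{uL})\le u\quad\text{for all }u\in(0,1).\tag{4}$$
*Assume (4), fix $\delta\in(0,1/3)$, and put $\theta=\sqrt{2(1-\delta-\delta^2)L}$. Then the index $\mu+\theta\nu$ on $\lceil ke^{(1-\delta)L}\rceil$ arms eventually satisfies $G_n\ge(1-2\delta)\sqrt{2L}$ for all $n\ge e^L$.*

For AR(1) arms with coefficient $\varphi\ge1/2$, put $H=\sup f=(1+\varphi)/(1-\varphi)$. Then $f(\omega)=O(1/(H\omega^2))$, so $A(y)=O(\sqrt{y/H})$ and (4) holds. Hence, as $d/k\to\infty$ and $\varphi\to1$,
$$G^*\sim\sqrt{2\log\min\{d/k,\ 1/(1-\varphi)\}} .$$

An oracle that sees all current states earns $(1+o(1))\sqrt{2\log(d/k)}$ per play.

**COROLLARY 3.3.** *Consider a sequence of problems with at most $p$ peaks and $d/k\to\infty$. The ratio of $G^*$ to the oracle's reward tends to one if and only if $\limsup A((d/k)^u)\le u$ for all $u\in(0,1)$.*

Equality holds for $1/f$ noise, that is, for $f(\omega)\propto1/\max\{|\omega|,k/d\}$. The correlation of such an arm drops to about $1-u$ after $(d/k)^u$ slots, whereas one sweep through the arms takes $d/k$ slots. Even so, the oracle can be matched to leading order.

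**Two time scales.** Let $k=1$ and $X=Y_1+Y_2$, where the $Y_j$ are independent AR(1) processes with fixed variances $v_j>0$, $v_1+v_2=1$, and coefficients
$$\varphi_1=\exp(-d^{-\alpha}),\qquad\varphi_2=\exp(-1/d),\qquad 0<\alpha<v_1 .\tag{5}$$
Here $L=\log d+O(1)$. Put $\theta_1=\sqrt{2\alpha/v_1}$ and $\theta_2=\sqrt{2(1-\alpha)/v_2}$, so that $\theta_1<\theta_2$.

**THEOREM 3.4.** *In model (5), $G^*/\sqrt L\to\theta_1v_1+\theta_2v_2$ as $d\to\infty$. Let $Q_0$ be continuous, concave and strictly increasing on $[0,1]$, with $Q_0(0)=0$. Then the index policy with bonus $cQ_0$ on $m$ arms satisfies*
$$G_n\le\big(\max\{\theta_1,\theta_2v_2\}+o(1)\big)\sqrt L,$$
*uniformly over $c\ge0$, $m\le d$ and $n\ge d$.*

This bound is strictly below the optimum. For $\alpha=v_2<1/2$ the ratio of the two is $1/(2v_1)$, which tends to $1/2$ as $v_2\downarrow0$. The choices $Q_0(\nu)=\nu$ and $Q_0(\nu)=\sqrt\nu$ give the parametric and upper confidence indices.

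## 4. SYSTEM WITH MANY ARMS

We locate a typical play in the $(\mu,\nu)$ plane from two sides. Under any policy it lies below the curve $q(1)-q(\nu)$. Under an index policy with enough arms it lies above $Q(1)-Q(\nu)$. The bonus (3) makes these statements incompatible unless $\nu<\nu_0$ or $\nu$ is close to one. Discarding surplus arms rules out the second possibility.

### 4.1 Bounds for Every Policy

The first lemma limits what can be learned about a process of bounded spectral density. Let $Z_i$ be centered, stationary and jointly Gaussian with $X_i$, with the pairs $(X_i,Z_i)$ independent and identically distributed.

**LEMMA 4.1.** *Suppose $Z_i$ has variance at most $v$ and spectral density at most $H\le\infty$. Let $\chi_i(t)\in[0,1]$, $0\le t<2n$, be $\mathcal F_n$-measurable weights with $\mathbb E\sum_{i,t}\chi_i(t)=\beta kn>0$. Then*
$$\frac1{\beta kn}\,\mathbb E\sum_{i,t}\chi_i(t)Z_i(t)\le1+\sqrt{2v\log\Big(1+\frac{\min\{H,2d/k\}}\beta\Big)} .$$

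Take $Z=\pm X$, and let $\chi$ indicate either all plays or those with $\pm\mu\ge x\ge1$. This gives
$$|G_n^\pi|\le\sqrt{2L}+3,\qquad \mathbb P(|\mu|\ge x)\le6e^{L-(x-1)^2/2}.\tag{6}$$
In particular $\mathbb E\mu^2=O(L)$ as $L\to\infty$, so events of vanishing probability contribute $o(\sqrt L)$ to the reward.

The second lemma says that uncertain plays of one arm are sparse in time.

**LEMMA 4.2.** *Let $f$ have at most $p$ peaks. Let $\varepsilon\in(0,1)$, $0\le u\le1-\varepsilon$ and $0<\kappa\le\sqrt\varepsilon/20$, and put $T=\max\{1,\lfloor\kappa e^{s(u)}\rfloor\}$. In any $T$ consecutive slots, each arm is played with $\nu\ge u+\varepsilon$ at most $K=K(p,\varepsilon,\kappa)$ times.*

Together they yield the central estimate.

**PROPOSITION 4.3.** *Fix $\varepsilon>0$ and let $L\to\infty$.*

*(a) $\mathbb P(\mu\ge\Gamma+\varepsilon\sqrt L)\to0$, uniformly over all problems, horizons and policies.*

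*(b) $\mathbb P(\nu\ge u+\varepsilon,\ \mu\ge\Gamma(u)+\varepsilon\sqrt L)\to0$, uniformly over $u$, problems with at most $p$ peaks, horizons $n\ge e^L$ and policies.*

Apply this on a fine grid of values of $u$ and use Lemma 2.2(a). In the setting of (b), with probability tending to one,
$$\mu\le q(1)-q(\nu)+o(\sqrt L).\tag{7}$$

### 4.2 A Guarantee for Index Policies

**LEMMA 4.4.** *There is an absolute constant $c_0>0$ with the following property. Let $g$ be absolutely continuous on $[0,1]$, with $g(0)=0$ and $I=\frac12\int g'^2$. Run the index policy with bonus $Q$ on $m$ arms, where $c_0me^{-I}\ge k$. At each time, with probability at least $1-\exp(-c_0me^{-I})$, every played arm satisfies*
$$\mu_i+Q(\nu_i)\ge\inf_{0\le w\le1}\{g(w)+Q(1-w)\}-1 .$$

No assumption on $f$ is needed here. The reason is that, for a fixed target time, the forecasts of the arms are independent Brownian motions evaluated at the variance explained so far.

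### 4.3 The Role of the Peaks

The peak condition cannot be dropped from Theorem 3.1(b). Replace the slow component in (5) by the seasonal autoregression $Y_2(t)=\varphi_2Y_2(t-d)+\text{noise}$, again with variance $v_2$. This only rearranges its spectral density.

**PROPOSITION 4.5.** *In the seasonal model, $\Gamma/\sqrt L\to\theta_1v_1+\theta_2v_2$, but $\limsup G^*/\sqrt L\le\max\{\sqrt{2\alpha},\sqrt{2v_2}\}$, which is strictly smaller.*

## 5. CONCLUDING REMARKS

For many persistent arms with a bounded number of spectral peaks, the single function $q$ describes both the leading-order optimal reward and a bonus that approaches it. The linear index of [6] corresponds to the case in which $q$ is linear. In the two-scale model (5), uncertainty about the slow component is worth more per unit of variance, and concave bonuses cannot express this.

Our results concern the leading order as $L\to\infty$, and we have not quantified the error term. They do not address the Whittle index or the conjectures of [6] at fixed $\varphi$ and $\rho$. It would be interesting to find the second-order terms, to avoid discarding arms, and to determine the value for spectra with many peaks.

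## APPENDIX

We abbreviate "with probability tending to one" to w.h.p.

**Proof of Lemma 2.2.** (a) Let $\eta$ be feasible in (1), and put $w=q'+\epsilon$ with $\epsilon>0$. Up to endpoints, each nonempty superlevel set of $1/w$ in $(u,1)$ is an interval $(u,b)$, where either $b=1$ or $S$ is not affine near $b$. In both cases $S(b)=s(b)$. Therefore
$$\int_u^b\eta^2\le2\big(S(b)-S(u)\big)=\int_u^bq'^2 .$$
Integrating over the levels gives $\int_u^1\eta^2/w\le\int_u^1q'^2/w\le\int_u^1q'$. Now use $\eta\le w/2+\eta^2/(2w)$ and let $\epsilon\downarrow0$. For $u=0$, the function $q'$ is itself feasible.

(b) Shift $\eta$ to the right by $\Delta$, padding with zero and cutting at $1$. This lowers the integral by at most $\sqrt\Delta\|\eta\|_2$. Then set the result to zero on the longest initial interval on which half its squared integral is at most $r$. This costs at most $\sqrt{2r}$ and leaves a feasible function. □

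**Innovations.** Number the plays $l=1,\dots,kn$ chronologically, ordering simultaneous plays by arm. The arm and time of play $l$ are determined by the seed and the earlier observations. Hence all conditional laws are the Gaussian laws obtained by treating the realized schedule as fixed. The standardized innovations $\xi_l$ of the observations are independent standard normals. For $Z$ as in Section 4.1,
$$\hat Z_i(t):=\mathbb E[Z_i(t)\mid\mathcal F_n]=\sum_lc_l(i,t)\,\xi_l .$$
Here $c_l(i,t)$ is the covariance of $Z_i(t)$ and $\xi_l$ for the fixed schedule. It is known before observation $l$, and it vanishes unless play $l$ uses arm $i$.

For a fixed schedule the $\xi_l$ are orthonormal. Let $f_Z$ be the spectral density of $Z$. Bessel's inequality gives, pathwise and for all finitely supported real arrays $x$,
$$\sum_l\Big(\sum_{i,t}x_i(t)c_l(i,t)\Big)^2\le\sum_i\int\Big|\sum_tx_i(t)e^{\mathrm it\omega}\Big|^2f_Z .\tag{8}$$
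In particular,
$$\sum_lc_l(i,t)^2\le\operatorname{Var}Z_i(t),\qquad\sum_{i,t}c_l(i,t)^2\le\sup f_Z .\tag{9}$$

By adding independent Brownian bridges, write $\xi_l=W(l)-W(l-1)$ for a Brownian motion $W$. We call $x\mapsto\int_0^xc_{\lceil z\rceil}(i,t)\,dW(z)$ the *forecast martingale* of $Z_i(t)$. It is continuous, and its quadratic variation is the variance explained so far. Forecast martingales of different arms have zero covariation.

We use Knight's theorem [10, Chapter V, Section 1]. If continuous local martingales $M_i$ start at zero and have zero covariations, then on an enlarged space $M_i=B_i(\langle M_i\rangle)$ for independent Brownian motions $B_i$.

**Layers.** Given a partition $0=b_0<\dots<b_J=1$, realize each arm as a sum of independent stationary Gaussian sequences $X^{(j)}$ with densities $\min(f,y(b_j))-\min(f,y(b_{j-1}))$. The policy still sees only the sum. For a step function $h$ with value $h_j$ on $(b_{j-1},b_j]$, put $X^h=\sum_jh_jX^{(j)}$. Its variance is $\|h\|_2^2$. If $h$ vanishes above $b$, its spectral density is at most $\|h\|_\infty^2y(b)$. If $h$ vanishes below $u$, its spectrum is carried by $\{f>y(u)\}$.

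**Proof of Lemma 4.1.** We may replace $Z$ by $\hat Z$ in the weighted sum. Let $P_{i,t}$ be the probability that the forecast martingale of $Z_i(t)$ reaches $1$. Doob's inequality gives $P_{i,t}\le\min\{1,\mathbb E\hat Z_i(t)^2\}$. By (9),
$$\sum_{i,t}P_{i,t}\le\min\{2dn,Hkn\}.$$
After the martingale reaches $1$, its remaining quadratic variation is at most $v$. So for $\lambda>0$,
$$\mathbb E\big[e^{\lambda(\hat Z_i(t)-1)};\,\hat Z_i(t)\ge1\big]\le e^{\lambda^2v/2}P_{i,t}.$$
Let $z$ denote the weighted mean in the statement. Jensen's inequality yields
$$e^{\lambda(z-1)}\le e^{\lambda^2v/2}\big(1+\min\{H,2d/k\}/\beta\big).$$
Optimize over $\lambda$. □

**Proof of Lemma 4.2.** The case $T=1$ is trivial, so let $T\ge2$. Then $T\le\kappa y(u)$. The set $\{f>y(u)\}$ has measure at most $1/y(u)$ and consists of at most $p$ arcs. Pick a frequency $\omega_j$ in each arc. Divide the circle into $\lceil1/\kappa\rceil$ equal sectors, and classify the integers $t$ by the sectors containing the points $t\omega_j$. There are at most $D=\lceil1/\kappa\rceil^p$ classes.

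Let $\tau$ be a difference of two members of a class, with $|\tau|<T$. Then $|e^{\mathrm i\tau\omega}-1|\le4\pi\kappa$ on $\{f>y(u)\}$. Hence, for $h$ vanishing below $u$,
$$\operatorname{Var}\big(X^h(t+\tau)-X^h(t)\big)\le(4\pi\kappa)^2\|h\|_2^2\quad\text{for all }t.\tag{10}$$

Suppose that within $T$ consecutive slots an arm is played at $N\ge2$ times of one class, each with $\nu\ge a:=u+\varepsilon$. Consider the covariance matrix of $X$ at these times, treated as fixed. Its determinant is a product of successive conditional variances. Each is at least $a$, because further observations only reduce variance.

Put $b=u+\varepsilon/2$. By (10), all covariances of the layers above $u$ at these times are at least $1-b$. The largest eigenvalue of the matrix therefore lies in $[N(1-b),N]$, and the others sum to at most $Nb$. Thus
$$a^N\le N\Big(\frac{Nb}{N-1}\Big)^{N-1}\le eNb^{N-1}.$$
This implies $\varepsilon\le eN(1-\varepsilon/2)^{N-1}$, so $N\le N_0(\varepsilon)$. Take $K=DN_0$. □

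**Proof of Proposition 4.3.** We begin with (b). We may assume $\varepsilon<1$ and $u\le1-\varepsilon$. We may also assume $y(u)\le e^L$. Otherwise lower $u$ to $A(e^L)$, which leaves $\Gamma(u)=0$ unchanged and enlarges the event.

Fix $\kappa\le\sqrt\varepsilon/200$ and an integer $J$ with $\sqrt{60\kappa}+2/\sqrt J<\varepsilon/2$. Take $T$ and $K$ from Lemma 4.2, so that $y(u)\le e^{s(u)}\le2T/\kappa$ and $T\le n$. Use the layers given by $[0,u]$ and $J$ equal cells of $(u,1]$.

Let $\Sigma$ be the set of plays $(i,t)$ in the event. Suppose, for a contradiction, that $\mathbb E\#\Sigma\ge\beta_0kn$ along a sequence with $L\to\infty$, for some fixed $\beta_0>0$. Constants below may depend on $p,\varepsilon,\kappa,J,\beta_0$. Define
$$\Phi(h)=\frac{\mathbb E\sum_{(i,t)\in\Sigma}X_i^h(t)}{\mathbb E\#\Sigma}.$$
Membership of $(i,t)$ in $\Sigma$ is $\mathcal F_t$-measurable, so
$$\Phi(1)\ge\Gamma(u)+\varepsilon\sqrt L.\tag{11}$$

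*Layers below $u$.* Let $P(\omega)=\sum_te^{\mathrm it\omega}$, where the sum is over $N$ times at mutual distance at least $T$. The Fejér kernel $F_T$ has Fourier coefficients $(1-|\tau|/T)^+$, so $\int|P|^2F_T(\cdot-\omega_0)=N$ for every $\omega_0$. Also $F_T\ge0$, and $F_T\ge T/3$ on $[-\pi/T,\pi/T]$. A union $E$ of $p$ arcs is covered by at most $T|E|+p$ translates of this interval. Hence $\int_E|P|^2\le3N(|E|+p/T)$. Taking $E=\{f>y\}$ and integrating over $0<y<y(u)$ gives
$$\int|P|^2\min(f,y(u))\le3N(1+2p/\kappa).$$

By Lemma 4.2, the plays of each arm in $\Sigma$ split into $K$ such separated sets. So for $Z=X^{1_{[0,u]}}$ and $x=1_\Sigma$, the right side of (8) is $O(\#\Sigma)$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_\Sigma Z_i(t)=\mathbb E\sum_l\xi_l\sum_\Sigma c_l(i,t)=O\big(\sqrt{kn\,\mathbb E\#\Sigma}\big).$$
Therefore $\Phi(1_{[0,u]})=O(1)$.

*Layers above $u$.* Let $b$ be a cell endpoint, and let $h$ be a step function supported on $(u,b]$ with $\|h\|_2=1$. Then $\|h\|_\infty=O(1)$. Take the largest class in $\{0,\dots,T-1\}$ and subtract its least element. This gives a set $U\subset[0,T)$ of at least $T/D$ shifts satisfying (10). If $T=1$, take $U=\{0\}$. Put
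$$\chi_i(t)=K^{-1}\#\{\tau\in U:(i,t-\tau)\in\Sigma\}.$$
These weights lie in $[0,1]$ by Lemma 4.2. Their mass satisfies $\beta\ge\beta_0T/(DK)$, which is of order $e^{s(u)}$. Since $\min\{y(b),d/k\}\le e^{s(b)}$, Lemma 4.1 bounds the $\chi$-weighted mean of $X^h$ by $\sqrt{2(s(b)-s(u))}+O(1)$.

This weighted mean is the average over $\tau\in U$ of the $\Sigma$-means of $X^h(\cdot+\tau)$. Apply Lemma 4.1 again, with weights $1_\Sigma$, to $X^h(\cdot)-X^h(\cdot+\tau)$. This process has spectral density $O(f)$, and its variance is bounded by (10). Its $\Sigma$-mean is thus at most $4\pi\kappa\sqrt{2L}+O(1)$. For large $L$ we obtain
$$\Phi(h)\le\sqrt{2(s(b)-s(u))}+20\kappa\sqrt L.\tag{12}$$

Let $\eta$ be the step function on $(u,1]$ such that $\Phi(h)=\int h\eta$ for all step functions $h$ supported there. Taking $h$ proportional to $\eta1_{(u,b]}$ in (12) gives $\|\eta\|_2\le2\sqrt L$ and
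$$\tfrac12\int_u^b\eta^2\le s(b)-s(u)+30\kappa L$$
at every cell endpoint $b$. Lemma 2.2(b) with $\Delta=1/J$ yields $\Phi(1_{(u,1]})\le\Gamma(u)+\varepsilon\sqrt L/2$. Together with $\Phi(1_{[0,u]})=O(1)$, this contradicts (11).

For (a), let $\Sigma$ consist of the plays with $\mu\ge\Gamma+\varepsilon\sqrt L$, and take $u=0$. There are no layers below $u$, and (12) follows directly from Lemma 4.1 with weights $1_\Sigma$. Neither the peak condition nor the bound on $n$ is used. □

**Proof of Lemma 4.4.** Fix $t$. By Knight's theorem, $\mu_i(t)=B_i(1-\nu_i(t))$ for independent Brownian motions $B_1,\dots,B_m$. Let $E$ be the event $\{\sup_{[0,1]}|B|\le1\}$. The Cameron–Martin formula and the symmetry of $E$ give
$$\mathbb P\Big(\sup_{[0,1]}|B-g|\le1\Big)=e^{-I}\,\mathbb E\Big[\cosh\Big(\int g'\,dB\Big);E\Big]\ge e^{-I}\mathbb P(E).$$
Put $c_0=\mathbb P(E)/8$. By the Chernoff bound, with the stated probability at least $k$ of the $B_i$ stay above $g-1$ on all of $[0,1]$. These arms satisfy the claimed inequality, whatever their variances. So do the $k$ arms with the largest indices. □

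**Proof of Theorem 3.1.** Part (a) follows from Proposition 4.3(a) and (6).

For (b), when $L$ is large we have $\tilde L=\log(m/k)\ge s(1-\delta)-\delta L$ and $\tilde s=\min(s,\tilde L)$. For $b\ge\delta$,
$$\tfrac12\int_0^{b-\delta}q'^2\le s(b-\delta)\le\tilde s(b)+\delta L .$$
Lemma 2.2(b) gives
$$\Gamma\le\tilde\Gamma+2\sqrt{2\delta L}.\tag{13}$$
If $\tilde L\le\delta L$, then $\tilde\Gamma\le\sqrt{2\delta L}$, and (6) gives $G_n\ge-\sqrt{2\delta L}-3$. The claim follows in this case. So assume $\tilde L>\delta L$.

The function $g(w)=Q(1)-Q(1-w)$ has
$$I=(1+\delta)^2(1-3\delta)\tilde L\le(1-\delta)\tilde L .$$
By Lemma 4.4, w.h.p.
$$\mu\ge Q(1)-Q(\nu)-1.\tag{14}$$
In particular $G_n\ge-o(\sqrt L)$, which proves the claim if $\tilde\Gamma\le\sqrt{\delta L}$. So assume also $\tilde\Gamma>\sqrt{\delta L}$.

Apply Lemma 4.2 with $u=1-\delta$, $\varepsilon=\delta/2$ and the original profile $s$. The number of plays with $\nu\ge1-\delta/2$ is at most $2Kmn/T=O(kne^{-\delta L})$. Hence $\nu<1-\delta/2$ w.h.p.

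For $\nu_0\le\nu\le1-\delta/2$, convexity gives $\tilde q(1)-\tilde q(\nu)\ge(1-\nu)\tilde\Gamma$. Therefore
$$Q(1)-Q(\nu)\ge\tilde q(1)-\tilde q(\nu)+\tfrac12\delta^{5/2}\sqrt L .$$
In this range (14) is incompatible with (7) for the $m$-armed problem. Thus $\nu<\nu_0$ w.h.p., and then $Q(\nu)=0$ and
$$\mu\ge Q(1)-1\ge\tilde\Gamma-\tilde q(\nu_0)-1\ge\tilde\Gamma-\sqrt{6\delta L}-1 .$$
Since $2\sqrt2+\sqrt6<6$, the claim follows from (13) and (6). □

**Proof of Theorem 3.2.** By monotonicity, (4) is equivalent to $s(u)\ge uL-o(L)$ uniformly in $u$. If this holds, Lemma 2.2(b) with $\eta\equiv\sqrt{2L}$ gives $\Gamma\sim\sqrt{2L}$. Conversely, if $\Gamma\sim\sqrt{2L}$, then
$$\int_0^1\big(q'-\sqrt{2L}\big)^2=4L-2\sqrt{2L}\,\Gamma=o(L),$$
so $s(u)\ge S(u)=uL+o(L)$.

Now run the linear index. Lemma 4.4 with $g(w)=\theta w$ gives $\mu\ge\theta(1-\nu)-1$ w.h.p. Lemma 4.2 with $u=1-\delta/2$ shows, as above, that $\nu<1-\delta/4$ w.h.p. For the reduced problem, the Cauchy–Schwarz inequality gives $\tilde\Gamma(u)^2\le2(1-u)(\tilde L-\tilde s(u))$. Proposition 4.3 therefore yields, w.h.p.,
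$$\mu\le\sqrt{2(1-\nu)(1-\delta-\nu)^+L}+o(\sqrt L).$$
On the compact interval $\delta\le\nu\le1-\delta/4$ we have $(1-\delta-\delta^2)(1-\nu)>(1-\delta-\nu)^+$, so the two bounds on $\mu$ are incompatible there. Hence $\nu<\delta$ w.h.p., and
$$G_n\ge\theta(1-\delta)-o(\sqrt L)\ge(1-2\delta)\sqrt{2L}.\qquad\square$$

**Proof of Corollary 3.3.** Each of the two conditions implies $L\sim\log(d/k)$. For the first this follows from (6). For the second it follows because $A(y)<1$ forces $\sup f>y$. Now apply Theorems 3.1 and 3.2. □

**Proof of Theorem 3.4.** Let $f_j$ be the density of $Y_j$. The function $\min(f,y)$ lies between the maximum and the sum of the two functions $\min(f_j,y)$. By the AR(1) estimate in Section 3.2, $A(d^x)$ tends to $0$ for $x<\alpha$ and to $v_1$ for $\alpha<x<1$. So $s/L$ tends to $\alpha$ on $(0,v_1)$ and to $1$ on $(v_1,1)$.

It follows that $S/L$ converges to the polygon through $(0,0)$, $(v_1,\alpha)$ and $(1,1)$. The functions $q'/\sqrt L$ then converge almost everywhere and are bounded in $L^2$. Hence $\Gamma/\sqrt L\to\theta_1v_1+\theta_2v_2$, and Theorem 3.1 gives the first assertion.

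Let $Q=cQ_0$. Passing to a subsequence, assume that $(\log m)/L\to\ell\in[0,1]$ and $Q(1)/\sqrt L\to\vartheta\in[0,\infty]$. If $\sqrt{2\ell}\le\theta_1$, then (6) suffices. So assume $\sqrt{2\ell}>\theta_1$, which implies $\ell>\alpha$. All estimates at a fixed time $t$ below are uniform in $t$.

*Step 1: plays with appreciable variance.* For fixed $0<u<b<v_1$ we have $\tilde s(b)-\tilde s(u)=o(L)$ and $\tilde s(1)-\tilde s(u)\le(1-\alpha+o(1))L$. Applying the Cauchy–Schwarz inequality on $[u,b]$ and $[b,1]$, and letting $b\uparrow v_1$, gives $\tilde\Gamma(u)\le(\theta_2v_2+o(1))\sqrt L$.

By Proposition 4.3 there is a sequence $\varepsilon_d\to0$ such that, w.h.p., $\nu\ge\varepsilon_d$ implies $\mu\le(\theta_2v_2+o(1))\sqrt L$. By (6), it remains to show that, w.h.p., $\nu<\varepsilon_d$ implies $\mu\le(\theta_1+o(1))\sqrt L$.

Suppose $\vartheta=\infty$. Some arm has not been played for $d^\alpha L^2$ slots, and its variance is at least $v_1-o(1)$. Also $\max_i|\mu_i(t)|\le2\sqrt L$ w.h.p. So the played arm has $\nu\ge v_1/2$ w.h.p., and we are done. From now on $\vartheta<\infty$, and we put $x=\min\{\vartheta,\sqrt{2\ell}\}$.

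*Step 2: reduction to counting arms.* We show in Steps 3 and 4 that w.h.p.
$$\text{at most }d^{x^2/2+o(1)}\text{ distinct arms are played in }(t-dL^2,t].\tag{15}$$
Assume this for now. Up to an error that is w.h.p. $o(1)$ for all arms, $(Y_1(t),Y_2(t))$ is a linear function of the arm's noise inside this window. That noise is independent of all observations until the arm is first played in the window. So the noises of the first, second, and later distinct arms played are independent and have the original law.

A union bound now shows that w.h.p. the arm played at time $t$ satisfies
$$\frac{Y_1^2}{v_1}+\frac{Y_2^2}{v_2}\le(x^2+o(1))L,\qquad Y_1\le(\theta_1v_1+o(1))\sqrt L.\tag{16}$$
The second inequality uses the same argument for $Y_1$ alone, with a window of length $d^\alpha L^2$.

Apply Lemma 4.4 with $g(w)=x'w\sqrt L$ and let $x'\uparrow x$, taking $g=0$ if $x=0$. By concavity, the infimum in that lemma is attained at an endpoint. Hence $\mu+Q(\nu)\ge(x-o(1))\sqrt L$ w.h.p.

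If $\nu<\varepsilon_d$, then $Q(\nu)=o(\sqrt L)$. Moreover $Y_1+Y_2=\mu+o(\sqrt L)$ w.h.p. Thus $Y_1+Y_2\ge(x-o(1))\sqrt L$. Now
$$\frac{Y_1^2}{v_1}+\frac{Y_2^2}{v_2}=(Y_1+Y_2)^2+\frac{\big(Y_1-v_1(Y_1+Y_2)\big)^2}{v_1v_2}.$$
The first part of (16) therefore forces $Y_1=v_1\mu+o(\sqrt L)$. The second part gives $\mu\le(\theta_1+o(1))\sqrt L$, as required.

Claim (15) is trivial if $\vartheta\ge\sqrt{2\ell}$. Otherwise fix $\vartheta<\vartheta'<\vartheta''<\sqrt{2\ell}$, and put $N=\lceil d^{\vartheta''^2/2}\rceil$. Let $C\ge2$ be a large integer. Call a play an *entry* if its arm was not played in the preceding $Cd$ slots.

*Step 3: few arms enter.* We claim that a window of $d$ slots contains at most $N$ entries, except with probability $O(d^{-6})$.

Fix a slot $t'$ in the window, and let $M_i$ be the forecast martingale of $X_i(t')$. Just before an entry of arm $i$ at a time up to $t'$, we have $\langle M_i\rangle\le e^{-2C}$. By the exponential martingale inequality, except with probability $O(d^{-7})$, every $M_i$ satisfies $|M_i|\le4e^{-C}\sqrt L$ as long as $\langle M_i\rangle\le e^{-2C}$. An entry at $t'$ then has index at most $Q(1)+4e^{-C}\sqrt L$.

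Entries within the window use distinct arms. For $r\le N$, consider the increments of $M_i$ from the $r$th entry on, where $i$ is the arm of that entry. Use the zero martingale if there is no such entry before $t'$. Knight's theorem gives $N$ independent Brownian motions. As in Lemma 4.4, one of them stays above $\vartheta'w\sqrt L-1$ for $0\le w\le1$, except with probability smaller than any power of $d$.

Suppose that $N$ entries in the window precede $t'$. The arm belonging to this Brownian motion was played in the last $d$ slots, so its explained variance $w$ is at least $w_0=v_2^2e^{-2}$. Since $Q(1-w)\ge(1-w)Q(1)$, its index is at least
$$Q(1)+\big[(\vartheta'-\vartheta)w_0-(4+\vartheta')e^{-C}-o(1)\big]\sqrt L .$$
For large $C$ this exceeds the index of any entry at $t'$. A union bound over $t'$ proves the claim.

*Step 4: every arm leaves.* Suppose $t>dL^5$. We claim that w.h.p. every arm has a *pause*, meaning $Cd$ consecutive slots without a play, inside $[t-dL^5,t-dL^2]$.

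Write $\bar Y_j(\tau)=\mathbb E[Y_j(\tau)\mid\mathcal F_\tau]$. Call it an *exception* if, in this interval, some play has $\mu<-1$ or some arm has $|\bar Y_j(\tau)|>L$. Lemma 4.4 with $g(w)=\vartheta'w\sqrt L$, the sub-Gaussian tails of $\bar Y_j$, and a union bound show that w.h.p. there is no exception.

Fix an arm and a time $\tau_0$, and suppose there has been no exception up to $\tau_0$. Put $\tau_1=\tau_0+\lceil dL^2\rceil$ and $\tau_2=\tau_1+d$. At time $\tau_0$, the forecast martingale of $Y_2(\tau_1)$ has value and quadratic variation $o(1)$. Unless the arm pauses just before $\tau_1$, its quadratic variation at $\tau_1$ is at least $v_2^2e^{-2C}$. For any constant $R$, a Brownian motion stays below $-R-1$ on $[v_2^2e^{-2C}/2,1]$ with positive probability. So, with conditional probability at least a constant $c_1>0$, either there is a pause or $\bar Y_2(\tau_1)\le-R$.

Given $\mathcal F_{\tau_1}$, the two differences $\bar Y_j(\tau_2)-\varphi_j^d\bar Y_j(\tau_1)$ are centered, and their variances sum to at most one. With probability at least $3/4$ both are at most $2$. Suppose this happens, $\bar Y_2(\tau_1)\le-R$, and there is no exception at $\tau_1$. Then during the $Cd$ slots from $\tau_2$ on, until the arm is next observed, its conditional mean is at most $3+e^{-C}(2-R/e)$. For large $R$ this is below $-1$, so a pause or an exception follows.

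Thus each block of $\lceil3dL^2\rceil$ slots produces a pause or an exception with conditional probability at least $3c_1/4$. The interval contains more than $L^2$ such blocks, and $d(1-3c_1/4)^{L^2}\to0$. This proves the claim.

Consequently, w.h.p. every arm played in $(t-dL^2,t]$ has an entry in $[t-dL^5,t]$. This also holds for $t\le dL^5$, since a first play is an entry. By Step 3 there are w.h.p. $O(NL^5)$ such entries. Letting $\vartheta''\downarrow\vartheta$ proves (15). □

**Proof of Proposition 4.5.** The new slow density is $\omega\mapsto f_2(d\cdot\omega)$, which has the same distribution as $f_2$. The computation of the limit of $\Gamma/\sqrt L$ is therefore unchanged. This limit exceeds $\theta_1>\sqrt{2\alpha}$. It also exceeds $\sqrt{2v_2}$, because $z\mapsto\sqrt{2v_1z}+\sqrt{2v_2(1-z)}$ is strictly increasing on $[0,v_1]$.

Fix $\varepsilon>0$ and a block of $T=\lceil d^\alpha L^2\rceil<d$ slots. A play has *type* $\gamma\in\{0,\varepsilon,2\varepsilon,\dots\}$ if the number of plays of its arm in the block lies in $[d^\gamma,d^{\gamma+\varepsilon})$. For large $d$, only types $\gamma\le\alpha$ occur.

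At most $2T$ arms are played in this block and the preceding one. As in Step 2 above, their $Y_1$-paths on this block can be coupled with independent stationary copies, up to an error that is $o(1)$ w.h.p. Each copy samples an Ornstein–Uhlenbeck process on an interval of length $O(L^2)$. By Borell's concentration inequality on unit intervals, its maximum exceeds $\sqrt{2v_1(\gamma+2\varepsilon)L}-1$ with probability at most $d^{-\gamma-2\varepsilon+o(1)}$. So w.h.p. all but $o(T)$ plays of type $\gamma$ have
$$Y_1\le\sqrt{2v_1(\gamma+2\varepsilon)L}.$$

The values of $Y_2$ within the block are independent. Let $\gamma\ge\varepsilon$. By the Chernoff bound, w.h.p. every arm has at most $d^{\gamma-\varepsilon/2}$ slots in which
$$Y_2>\sqrt{2v_2(\alpha-\gamma+\varepsilon)L}.$$
These slots account for a vanishing fraction of the plays of type $\gamma$. By the Cauchy–Schwarz inequality, the remaining plays of positive type earn at most $\sqrt{2(\alpha+3\varepsilon)L}$.

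For type zero, in all but $o(T)$ slots no arm has $Y_2>\sqrt{2v_2(1+\varepsilon)L}$, again w.h.p. The remaining plays of this type earn at most $\sqrt{4v_1\varepsilon L}+\sqrt{2v_2(1+\varepsilon)L}$. Since $\mathbb E\max_iX_i(t)^2=O(L)$, the excluded plays contribute $o(\sqrt L)$ to the average. Let $\varepsilon\downarrow0$. □
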